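# Missingness caused on the causal path: between self-separated and self-connected models in mediation analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identified models for a missing mediator or outcome often attribute the missingness of a variable either to its neighbor or to the variable itself. This paper asks what the data determine when the cause is a hidden variable on the arrow between the two. Under a bridge condition, which is automatic when the hidden variable has no more categories than the missing one, the shadow variable equation still has a solution, but that solution is more dispersed than the true missingness odds. We use this fact to obtain the exact identified set and sharp nonparametric bounds. The self-separated and shadow variable answers always bracket the mean of a binary variable. They need not bracket an indirect effect, and they can agree while both are wrong. We then show that a shadow variable at each end of the path restores point identification, even when the locations of the causes are unknown: the true odds is the least variable solution of the two shadow variable equations.

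## 1 Introduction

Mediation analyses often face missing values in both the mediator $M$ and the outcome $Y$. Nguyen et al. (2024) organize the identified models for this problem into two classes. *Self-separated* models make a variable conditionally independent of its own missingness. *Self-connected* models allow that dependence and recover it through a shadow variable (SV). Several of their models come in pairs that differ only in which end of the arrow $M\to Y$ causes the missingness. They leave causes lying inside an arrow out of their scope.

Such a cause generally invalidates both members of a pair, yet an analyst can still compute both answers. We ask how the truth is related to them. Must it lie between them? If not, where can it lie, and what further data would determine it?

### 1.1 Motivating examples

We use hypothetical variations on the two studies discussed by Nguyen et al.

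**School intervention example.** A prevention program changes students' attitudes ($M$), which affect whether they drink ($Y$). Attitudes may act through the choice of friends, and friends may also influence attendance on the survey day. Nonresponse is then caused by an unrecorded step between $M$ and $Y$.

**Job training example.** Training leads to a credential ($M$), which affects later earnings ($Y$) through the kind of job obtained. The kind of job may also determine whether a participant can be reached.

### 1.2 Related work

SV identification is developed by d'Haultfœuille (2010) and Miao et al. (2024), among others. It is applied to several incomplete variables by Li et al. (2023), and to mediation by Zuo et al. (2025), Nguyen et al. (2024) and Jin et al. (2026). Recent work treats SVs that are valid but weak (Chen et al., 2026; Bücker, 2026). Here the SV may be strong, but its independence assumption fails.

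The closest results place the truth between the same two answers under other assumptions. Little (1994) and Andridge and Little (2011) move between them in normal pattern-mixture models. D'Haultfœuille (2010) uses them to bound the means of certain monotone functions when the response probability is monotone. The linear prototype is the interval between direct and reverse regression (Frisch, 1934; Klepper and Leamer, 1984). We assume neither linearity nor monotonicity, and the bracket then fails in general.

Our bridge condition has the form of the treatment bridge of proximal inference (Cui et al., 2024), with the missing variable itself as one of the proxies. The optimization behind our bounds comes from information design (Rayo and Segal, 2010; Kamenica and Gentzkow, 2011). Its two-point dual, without conditioning or a sign constraint, is due to Kramkov and Xu (2022). We prove the conditional, constrained version needed here. Finally, latent tree methods (Chang, 1996) recover finite hidden variables from three views. Our point identification result allows general state spaces and does not recover the hidden variable.

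### 1.3 Our contributions

#### 1.3.1 On missing data in mediation analysis

We introduce three models whose identified sets contain the answers of seven models of Nguyen et al., and we determine those sets exactly. A fourth model, with two auxiliary variables, is point identified. It places no restriction on the dependence between the two missing indicators.

#### 1.3.2 Identification theory in general

We determine what the SV equation identifies when the cause of missingness is on the path (Theorem 1). We derive sharp bounds for every square-integrable mean (Theorem 2), and an exact criterion for bracketing. We show that, for continuous SVs under mild regularity, requiring completeness for the hidden cause does not narrow these bounds (Theorem 3). We also give a rule that tells a valid SV from an invalid one (Theorem 5).

### 1.4 Overview of the paper

Section 2 gives the setting. Section 3 develops the theory for one incomplete variable. Section 4 treats causes on the mediator–outcome arrow, and Section 5 adds auxiliary variables. Section 6 concludes. Proofs are in the Appendix.

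## 2 Setting

### 2.1 Setting and estimands

Let $A$ be a binary exposure and $X$ baseline covariates, both always observed. Let $R_M,R_Y$ indicate that $M,Y$ are observed. All variables take values in standard Borel spaces.

Within a level of $X$, write $\mu_a(m)=E[Y\mid A=a,M=m]$ and $P_a=P(M\in\cdot\mid A=a)$. The targets are

$$\mathrm{NIE}=\int\mu_1\,d(P_1-P_0),\qquad \mathrm{NDE}=\int(\mu_1-\mu_0)\,dP_0 .$$

These are the natural indirect and direct effects under sequential ignorability and positivity (Imai et al., 2010).

From now on, conditioning on $(X,A)$ is implicit. No assumption links different levels of $(X,A)$, so their identified sets vary independently. In particular, when $X$ has finitely many levels, sharp bounds on the average effects are averages of the sharp bounds within levels.

### 2.2 On-path causes: initial considerations

A hidden variable $H$ is *on the path* between $Z$ and $V$ if $Z\perp V\mid H$. This covers $Z\to H\to V$ and $V\to H\to Z$. It also covers $Z\leftarrow H\to V$, as when two reports measure one construct. By itself the condition restricts nothing, since $H=(Z,V)$ qualifies. Some limit on $H$ is therefore needed, and Section 3.1 supplies one.

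A law $Q(V,Z)$ is *complete in $Z$* if $t(V)\in L^2(Q)$ and $E_Q[t(V)\mid Z]=0$ imply $t(V)=0$. The *identified set* consists of the target laws of all members of a model that reproduce the observed law. Bounds are *sharp* if they are the infimum and supremum over this set. We write $\nu(g)=\int g\,d\nu$ and $x_\pm=\max(\pm x,0)$.

## 3 A general theory

### 3.1 The model

Let $V$ have response indicator $R$, and let $Z$ be always observed. Put

$$\pi=P(R=1),\qquad Q=P(\cdot\mid R=1),\qquad o_Z=\mathrm{odds}(R=0\mid Z).$$

The SV equation, in the odds form of Nguyen et al., is

$$E_Q[u(V)\mid Z]=o_Z. \tag{1}$$

If $Z\perp R\mid V$, it is solved by $\mathrm{odds}(R=0\mid V)$. We replace that independence by the following assumption.

**Assumption OP (on-path cause).** For some hidden $H$:

- **(OP-1)** $Z,V,R$ are mutually independent given $H$, and $P(R=1\mid H)>0$.
- **(OP-2)** $\mathrm{odds}(R=0\mid H)=E[u(V)\mid H]$ for some $u\in L^2(Q)$.
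- **(OP-3)** $Q(V,Z)$ is complete in $Z$.

The usual SV model is the case $H=V$. In general, $u$ may take negative values. The bridge condition OP-2 follows from OP-1 and OP-3 in either of two situations:

1. $V$ has $k$ levels and $H$ has at most $k$ levels.
2. $Q(H,Z)$ is complete in $Z$, the odds given $H$ is in $L^2(Q)$, and (1) has a solution in $L^2(Q)$.

### 3.2 The identified set

Let $\mathcal W$ be the collection of random variables $W$, jointly distributed with $(Z,V)\sim Q$, such that

$$W\ge0,\qquad E_Q[u(V)\mid Z,W]=W. \tag{2}$$

**Theorem 1.** *Under OP, $u$ is the unique solution of (1) in $L^2(Q)$. The identified set for the law of $(Z,V)$ is convex and consists exactly of the laws*

$$dP=\pi\{1+E_Q[W\mid Z,V]\}\,dQ,\qquad W\in\mathcal W .$$

Here $W$ represents the odds given $H$, and the true odds given $V$ is $E_Q[W\mid V]$. Two applications of Jensen's inequality show that the latter is smaller than $u(V)$ in convex order. In this sense, SV weighting can only overcorrect.

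The two familiar answers are

$$dP^{\rm sep}=\pi(1+o_Z)\,dQ,\qquad dP^{\rm sv}=\pi\{1+u(V)\}\,dQ .$$

The first is always in the identified set. The second is in it exactly when $u\ge0$, that is, when the SV model fits the observed law.

### 3.3 Sharp bounds

Fix $f\in L^2(Q)$. Let $\theta=E f(Z,V)$, and let $\theta^{\rm sep}$ and $\theta^{\rm sv}$ be the integrals of $f$ under $P^{\rm sep}$ and $P^{\rm sv}$. Define the discordance

$$c_f(z,v,v')=-\{f(z,v)-f(z,v')\}\{u(v)-u(v')\}.$$

Let $\Gamma(f)$ be the infimum of $E_Q\psi(Z,V)$ over real integrable functions $\psi$ satisfying

$$t\psi(z,v)+(1-t)\psi(z,v')\ge t(1-t)\,c_f(z,v,v') \tag{3}$$

for all $z,v,v'$ and all $t\in[0,1]$ with $tu(v)+(1-t)u(v')\ge0$.

**Theorem 2.** *Under OP, the sharp bounds on $\theta$ are*

$$\theta^{\rm sv}-\pi\Gamma(-f)\ \le\ \theta\ \le\ \theta^{\rm sv}+\pi\Gamma(f).$$

*If $u\ge0$, then*

$$\Gamma(f)=\inf\Big\{E_Q\,s(Z,V)^2:\ s(z,v)+s(z,v')\ge\sqrt{c_f(z,v,v')_+}\ \text{ for all }z,v,v'\Big\}. \tag{4}$$

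When $V$ has $k$ levels, (4) is a convex quadratic program in $k$ unknowns for each $z$. The next result gives a closed-form outer bound and settles the bracketing question. Conditional moments are taken under $Q$.

**Corollary 1.** *Assume OP.*

*(a) We have*

$$\Big|\theta-\frac{\theta^{\rm sep}+\theta^{\rm sv}}2\Big|\le\frac\pi2\,E_Q\big[\mathrm{sd}(f\mid Z)\,\mathrm{sd}(u\mid Z)\big].$$

*Suppose also that $u\ge0$.*

*(b) $\theta^{\rm sv}$ is the sharp upper bound if and only if $c_f(Z,V,V')\le0$ almost surely, where $V,V'$ are independent draws from $Q(V\mid Z)$.*

*(c) $\theta^{\rm sep}$ is the sharp lower bound if and only if $\mathrm{cov}(f,u\mid Z)=\mathrm{sd}(f\mid Z)\,\mathrm{sd}(u\mid Z)$ almost surely. In that case the identified interval is $[\theta^{\rm sep},\theta^{\rm sv}]$.*

Replacing $f$ by $-f$ gives the opposite ordering. So when the SV model fits, the two answers bracket $\theta$ exactly when $f$ and $u$ are perfectly correlated, with a common sign, in every level of $Z$ where both vary.

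**Corollary 2.** *Under OP with binary $V$, the identified set consists of the laws with*

$$P(V\mid Z)=\{1-\lambda(Z)\}P^{\rm sep}(V\mid Z)+\lambda(Z)P^{\rm sv}(V\mid Z),$$

*where $\lambda$ is any measurable function into $[0,1]$ such that $(1-\lambda)o_Z+\lambda u(V)\ge0$ almost surely. In particular, $P(V=1)$ lies between its two answers.*

### 3.4 Completeness for the hidden cause

One might hope to narrow the bounds by requiring that $Z$ be complete for $H$, as in situation 2 above. For a continuous SV this does not help.

**Theorem 3.** *Assume OP and $u\ge0$. Suppose $Q(Z)$ is atomless with support $[0,1]$ and $V$ lies in a compact metric space, which may be finite. Suppose $Q(Z,V)$ has a continuous positive density with respect to the product of its margins. Then every law in the identified set is a limit of laws generated by OP models that reproduce the observed law and have $Q(H,Z)$ complete in $Z$. The convergence is that of $dP/dQ$ in $L^2(Q)$, so the bounds of Theorem 2 remain sharp.*

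## 4 Models with a cause on the mediator–outcome arrow

We now take $M\to H\to Y$. Table 1 lists three models, labeled P for *path*, beside the models of Nguyen et al. that arise when the causes move to the ends of the arrow.

*Table 1. On-path models and their end cases.*

| Model | Mechanism | End cases |
|---|---|---|
| P1 | $H\to R_M\to R_Y$ | S4 ($H=Y$), Z4 ($H=M$) |
| P2 | $H\to R_Y\to R_M$ | S5 ($H=M$), Z5 ($H=Y$) |
| P3 | $R_M\leftarrow H\to R_Y$ | Z2 ($H=M$), Z3 ($H=Y$), Z1 ($M\to R_M$, $Y\to R_Y$) |

### 4.1 Models P1 and P2

**Assumption P1.** OP holds for $(Z,V,R)=(Y,M,R_M)$. Also $R_Y\perp(M,H,Y)\mid R_M$ and $P(R_Y=1\mid R_M)>0$.

**Assumption P2.** The same conditions hold with $(M,R_M)$ and $(Y,R_Y)$ exchanged. This includes a fully observed mediator.

**Identification.** Under P1,

$$P(Y,R_MM\mid R_M)=P(Y,R_MM\mid R_M,R_Y=1).$$

The observed law therefore determines, and is determined by, $P(R_Y\mid R_M)$ together with the observed law of Section 3. So Theorem 1 gives the exact identified set for $P(M,Y)$. The same holds for P2.

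Under P2, the laws $P_0$ and $P_1$ are identified. With $\omega=dP_0/dP_1$,

$$\mathrm{NIE}=E[Y\{1-\omega(M)\}\mid A=1],\qquad \mathrm{NDE}=E[Y\omega(M)\mid A=1]-E[Y\mid A=0].$$

Theorem 2 gives sharp bounds on both effects whenever these integrands are in $L^2(Q)$.

For binary $Y$ and $u\ge0$, put $D=\{\mu_1^{\rm sv}(M)-\mu_1^{\rm sep}(M)\}\{1-\omega(M)\}$. By Corollary 2, $\mathrm{NIE}=\mathrm{NIE}^{\rm sep}+E[\lambda(M)D\mid A=1]$. The identified interval is therefore

$$\Big[\mathrm{NIE}^{\rm sep}-E(D_-\mid A=1),\ \ \mathrm{NIE}^{\rm sep}+E(D_+\mid A=1)\Big]. \tag{5}$$

Its width is $E(|D|\mid A=1)$, whereas the two answers differ only by $|E(D\mid A=1)|$. The first factor of $D$ has constant sign, and the second changes sign whenever $P_0\ne P_1$. Hence, if the first factor is nowhere zero and exposure shifts the mediator distribution, the two answers do not bracket the identified interval.

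### 4.2 Model P3

Here $M$ and $Y$ each have $k$ levels, $\pi=P(R_M=R_Y=1)$, and $Q$ is the complete-case law.

**Assumption P3.**

- **(P3-1)** $M,Y,R_M,R_Y$ are mutually independent given $H$, with positive response probabilities.
- **(P3-2)** For some $q_1,q_2$, we have $1/P(R_M=1\mid H)=E[q_1(M)\mid H]$ and $1/P(R_Y=1\mid H)=E[q_2(Y)\mid H]$.
- **(P3-3)** The matrix $Q(M,Y)$ is invertible.

Taking $H=(H_1,H_2)$ covers separate causes in temporal order: $M\to H_1\to H_2\to Y$, with $H_1\to R_M$ and $H_2\to R_Y$. If each cause has at most $k$ levels, P3-2 is automatic, by the same argument as for situation 1.

**Theorem 4.** *Under P3, the functions $q_1,q_2$ are the unique solutions of*

$$E_Q[q_1(M)\mid Y]=\frac1{P(R_M=1\mid Y,R_Y=1)},\qquad E_Q[q_2(Y)\mid M]=\frac1{P(R_Y=1\mid M,R_M=1)}. \tag{6}$$

*Call a pair of distributions $(\alpha,\beta)$, on the levels of $M$ and of $Y$, admissible if $\alpha(q_1)\ge1$ and $\beta(q_2)\ge1$.*

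*(a) The identified set consists of the laws*

$$P(m,y)=\pi\int\alpha(q_1)\,\beta(q_2)\,\alpha(m)\,\beta(y)\,d\Lambda(\alpha,\beta),$$

*where $\Lambda$ is a distribution on admissible pairs with $\int\alpha\otimes\beta\,d\Lambda=Q$.*

*(b) The sharp upper bound on $Ef(M,Y)$ is $\pi\inf E_Q\psi(M,Y)$. The infimum is over functions $\psi$ such that*

$$(\alpha\otimes\beta)(\psi)\ge\alpha(q_1)\,\beta(q_2)\,(\alpha\otimes\beta)(f)$$

*for all admissible pairs in which $\alpha$ and $\beta$ each have at most two support points.*

*(c) If $q_1,q_2\ge1$, then Z1, Z2 and Z3 all reproduce the observed law. If also $k=2$, the Z2 and Z3 answers are the sharp bounds on $P(M=1)$ and on $P(Y=1)$.*

**Testable implication.** P3 implies $\pi E_Q[q_1(M)q_2(Y)]=1$, as do its end cases. Part (c) shows that a perfect fit of those models does not exclude an on-path cause.

### 4.3 Relating to the school intervention example

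Take binary $M$ and $Y$, with $M$ fully observed and $P_1(M=1)-P_0(M=1)=0.3$. Suppose the treated arm gives the first two rows of Table 2. Then (1) has the solution $u(y)=y$.

*Table 2. An artificial treated arm.*

| | $M=0$ | $M=1$ |
|---|---|---|
| Outcome response rate | 3/4 | 2/3 |
| Outcome mean among respondents, $\mu_1^{\rm sep}$ | 1/3 | 1/2 |
| SV answer, $\mu_1^{\rm sv}$ | 1/2 | 2/3 |

Both models fit exactly, and both give $\mathrm{NIE}=0.05$. Yet (5) gives the interval $[0,\,0.1]$, so the data do not establish any indirect effect.

Even a binary cause can make both answers wrong. Let

$$P(H=1\mid M)=\tfrac34+\tfrac14M,\qquad P(Y=1\mid H)=\tfrac12H,\qquad P(R_Y=1\mid H)=1-\tfrac13H .$$

This model reproduces Table 2 and has $\mathrm{NIE}=0.0375$.

## 5 A model with a shadow variable at each end

Suppose an upstream variable $Z_U$ and a downstream variable $Z_D$ are always observed. A hidden cause on the chain $Z_U\to M\to Y\to Z_D$ can invalidate one of them as an SV for a given variable. The analyst does not know which one, and both SV equations may have nonnegative solutions.

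**Assumption P4.**

- **(P4-1)** $Z_U,M,Y,Z_D$ form a Markov chain, and $P(Y,Z_D)$ is complete in $Z_D$.

For each $V\in\{M,Y\}$, put $Q_V=P(\cdot\mid R_V=1)$. There are a hidden $H_V$ and an unknown ordering $(Z,Z')$ of $\{Z_U,Z_D\}$ such that:

- **(P4-2)** $Z,H_V,V,Z'$ form a Markov chain, and $R_V\perp(Z,V,Z')\mid H_V$. Also $P(R_V=1\mid H_V)>0$, and the corresponding missingness odds is in $L^2(Q_V)$.
- **(P4-3)** $Q_V(V,Z')$ is complete in $Z'$. In addition, either $Q_V(H_V,Z)$ is complete in $Z$, or OP-2 and OP-3 hold for $(Z,V,R_V,H_V)$.

Nothing is assumed about the dependence between $R_M$ and $R_Y$, so they may share further unobserved causes. If $M,Y,H_M,H_Y$ each have $k$ levels, all the completeness conditions follow from one observable condition: the table $P(Z_U,Z_D)$ has rank $k$.

**Identification.** Let $\mathcal U_V$ be the set of $u\in L^2(Q_V)$ that solve at least one of the two equations

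$$E_{Q_V}[u(V)\mid Z_j]=\mathrm{odds}(R_V=0\mid Z_j),\qquad j\in\{U,D\}. \tag{7}$$

**Theorem 5.** *Under P4, the true odds $u^*=\mathrm{odds}(R_V=0\mid V)$ belongs to $\mathcal U_V$, and every $u\in\mathcal U_V$ satisfies*

$$\mathrm{var}_{Q_V}(u)\ \ge\ \mathrm{var}_{Q_V}(u^*)+E_{Q_V}(u-u^*)^2. \tag{8}$$

*Thus $u^*$ is the unique member of $\mathcal U_V$ with least variance. Moreover, $P(M,Y)$ is identified, and hence so are the NIE and NDE.*

**Testable implication.** If $u_U$ and $u_D$ solve the respective equations in (7), then

$$|\mathrm{var}_{Q_V}(u_U)-\mathrm{var}_{Q_V}(u_D)|\ge E_{Q_V}(u_U-u_D)^2 .$$

When the two solutions differ, the hidden cause lies on the side with the larger variance.

**Relating to the job training example.** Prior schooling and a later measure of earnings are candidates for $Z_U$ and $Z_D$, provided the chain in P4-1 is credible. If they give different weights, Theorem 5 selects the less variable ones. The choice corrects bias and is more than a preference for stable weights. It is made separately for $M$ and $Y$, and may differ across levels of $(X,A)$.

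## 6 Discussion

Under an on-path cause, the odds given the SV, the odds given the cause, and the solution of the SV equation form a martingale among respondents. With one SV this relation is all that can be learned, and it yields the sharp bounds. With an SV at each end, it orders the two solutions and identifies the law. In practice, agreement between a self-separated and a self-connected analysis is informative about a proportion, but is not sufficient for an indirect effect.

The results have limits. Sharpness refers to models that do not fix the number of levels of $H$; with a fixed number, the bounds remain valid but may be conservative. Each indicator has one cause on the path. Model P3 does not generally cover the crossed order, in which the cause of $R_Y$ precedes that of $R_M$, although P4 does. Estimation and inference remain to be developed.

## References

Andridge, R. R. and Little, R. J. A. (2011). Proxy pattern-mixture analysis for survey nonresponse. *Journal of Official Statistics* 27.

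Bücker, M. (2026). The price of a weak shadow variable: inference under nonignorable missingness as relevance vanishes. arXiv:2610.14695.

Chang, J. T. (1996). Full reconstruction of Markov models on evolutionary trees: identifiability and consistency. *Mathematical Biosciences* 137.

Chen, H., Simchi-Levi, D. and Xiong, R. (2026). AI-generated measurements for identification and inference with missing data: a weak shadow variable approach. arXiv:2602.16061.

Cui, Y., Pu, H., Shi, X., Miao, W. and Tchetgen Tchetgen, E. J. (2024). Semiparametric proximal causal inference. *JASA* 119.

d'Haultfœuille, X. (2010). A new instrumental method for dealing with endogenous selection. *Journal of Econometrics* 154.

Frisch, R. (1934). *Statistical Confluence Analysis by Means of Complete Regression Systems.* Oslo.

Imai, K., Keele, L. and Yamamoto, T. (2010). Identification, inference and sensitivity analysis for causal mediation effects. *Statistical Science* 25.

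Jin, Y., Luo, S., Wang, X. and Geng, Z. (2026). Mediation analysis with multiple mediators subject to missing not at random. arXiv:2607.27669.

Kamenica, E. and Gentzkow, M. (2011). Bayesian persuasion. *American Economic Review* 101.

Klepper, S. and Leamer, E. E. (1984). Consistent sets of estimates for regressions with errors in all variables. *Econometrica* 52.

Kramkov, D. and Xu, Y. (2022). An optimal transport problem with backward martingale constraints motivated by insider trading. *Annals of Applied Probability* 32. arXiv:1906.03309.

Li, Y., Miao, W., Shpitser, I. and Tchetgen Tchetgen, E. J. (2023). A self-censoring model for multivariate nonignorable nonmonotone missing data. *Biometrics* 79.

Little, R. J. A. (1994). A class of pattern-mixture models for normal incomplete data. *Biometrika* 81.

Miao, W., Liu, L., Li, Y., Tchetgen Tchetgen, E. J. and Geng, Z. (2024). Identification and semiparametric efficiency theory of nonignorable missing data with a shadow variable. *ACM/IMS Journal of Data Science* 1.

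Nguyen, T. Q., Nabi, R., Yang, F., Ringlein, G. V. and Stuart, E. A. (2024). Self-separated and self-connected models for mediator and outcome missingness in mediation analysis. arXiv:2411.07221.

Rayo, L. and Segal, I. (2010). Optimal information disclosure. *Journal of Political Economy* 118.

Zuo, S., Ghosh, D., Ding, P. and Yang, F. (2025). Mediation analysis with the mediator and outcome missing not at random. *JASA* 120.

# APPENDIX

## A Appendix to Section 3 (A general theory)

In this appendix, expectations and $L^2$ norms are under $Q$, extended to carry auxiliary random variables. Write $o(H)=\mathrm{odds}(R=0\mid H)$. Under OP-1, the conditional law of $(Z,V)$ given $H$ is the same under $P$ and $Q$. As measures for $(Z,V,H)$,

$$P(\cdot,R=1)=\pi Q,\qquad P(\cdot,R=0)=\pi\,o(H)\,Q. \tag{9}$$

Marginalizing gives $E[o(H)\mid Z]=o_Z$ and $E[o(H)\mid V]=\mathrm{odds}(R=0\mid V)$.

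### A.1 Sufficient conditions for OP-2

In situation 1, $E[t(V)\mid H]=0$ implies $E[t(V)\mid Z]=0$, and so $t=0$. The map $t\mapsto E[t(V)\mid H]$ is thus injective from a space of dimension $k$ into one of dimension at most $k$. It is therefore onto.

In situation 2, let $u$ solve (1). Then $o(H)-E[u\mid H]$ has conditional mean zero given $Z$, and it vanishes by completeness.

### A.2 Proof of Theorem 1

Put $W=o(H)$. By OP-1 and OP-2, $E[u\mid Z,H]=W$. This gives (2) and then (1). Uniqueness follows from OP-3, and (9) gives the form of $P$.

Conversely, take $W\in\mathcal W$ and set $H=(Z,W)$. Define a law by (9), with $W$ in place of $o(H)$. Since $E[W\mid Z]=o_Z$, it has the given observed law, and in particular total mass one. Its response probability given $(Z,V,W)$ is $1/(1+W)$, and $Z$ is constant given $H$. So OP-1 holds. Condition (2) is OP-2, and OP-3 concerns only the observed law.

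Choosing between two members of $\mathcal W$ by a coin preserves (2), even if the coin's probability depends on $Z$. This proves convexity. ∎

### A.3 Three lemmas

The first lemma is the classical decomposition used in Skorokhod embedding.

**Lemma 1.** *A distribution $\nu$ with finite $\nu(u)=w$ is a mixture of distributions that have at most two support points and $u$-mean $w$.*

*Proof.* Let $\nu^-,\nu^0,\nu^+$ be the restrictions of $\nu$ to $\{u<w\}$, $\{u=w\}$ and $\{u>w\}$. Put $b=\nu((u-w)_+)=\nu((u-w)_-)$. If $b=0$, use point masses. Otherwise,

$$\nu=\nu^0+\frac1b\iint\big[\{u(v')-w\}\delta_v+\{w-u(v)\}\delta_{v'}\big]\,\nu^-(dv)\,\nu^+(dv').$$

Each measure in brackets integrates $u-w$ to zero. ∎

The second is the standard concave envelope formula.

**Lemma 2.** *Let $\phi$ be continuous on a compact subset $K$ of the probability simplex in $\mathbb R^n$. For $p$ in the convex hull of $K$,*

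$$\bar\phi(p):=\max\Big\{\int\phi\,d\Lambda:\int\nu\,d\Lambda(\nu)=p\Big\}=\inf\{a\cdot p:\ a\cdot\nu\ge\phi(\nu)\text{ for all }\nu\in K\}.$$

*The maximum is over distributions on $K$ and is attained by one with finite support.*

*Proof.* By Carathéodory's theorem, the convex hull of the graph of $\phi$ is compact and consists of finite mixtures. Its upper boundary $\bar\phi$ is concave and upper semicontinuous, so it is the infimum of its affine majorants. These are the affine majorants of $\phi$, and affine functions on the simplex can be written as linear ones. ∎

**Lemma 3.** *Let $W=E[u\mid Z,S]$ for some random variable $S$. There is $W'\in\mathcal W$ with $W'\in\{0,W\}$ and $E|W-W'|=2EW_-$.*

*Proof.* Since $E[W\mid Z]=o_Z\ge0$, the ratio $\rho(Z)=E[W_-\mid Z]/E[W_+\mid Z]$ lies in $[0,1]$, with $0/0=0$. Draw $B\sim\mathrm{Bernoulli}(1-\rho(Z))$ independently of everything else given $Z$, and put $W'=BW_+$.

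Then $E|W-W'|=2EW_-$ and $E[W-W'\mid Z]=0$. Also, $W-W'$ vanishes unless $W'=0$. Hence, for bounded $g$,

$$E[(u-W')g(Z,W')]=E[(W-W')g(Z,W')]=E[(W-W')g(Z,0)]=0 .$$

This is (2) for $W'$. ∎

### A.4 Proof of Theorem 2

By Theorem 1, $\theta=\theta^{\rm sv}+\pi E[f(W-u)]$. It suffices to prove

$$\sup_{W\in\mathcal W}E[f(W-u)]=\Gamma(f),$$

since the lower bound follows on replacing $f$ by $-f$.

*Step 1: validity.* Let $\psi$ satisfy (3) and let $W\in\mathcal W$. The law of $V$ given $(Z,W)=(z,w)$ has $u$-mean $w\ge0$. Decompose it by Lemma 1. Each component $\nu=t\delta_v+(1-t)\delta_{v'}$ satisfies

$$\nu\big(f\,(w-u)\big)=-\mathrm{cov}_\nu(f,u)=t(1-t)c_f(z,v,v')\le\nu(\psi).$$

Integrating gives $E[f(W-u)]\le E\psi$.

*Step 2: a penalized problem.* For $L\ge1$, and with $z$ implicit, put

$$\phi_L(\nu)=-\mathrm{cov}_\nu(f,u)-L\{\nu(u)\}_- .$$

Let $G_L$ be the supremum of $E\,\phi_L\{Q(V\in\cdot\mid Z,S)\}$ over auxiliary variables $S$. Let $\Gamma_L$ be the infimum of $E\psi$ subject to $\nu(\psi)\ge\phi_L(\nu)$ for every $z$ and every $\nu$ with at most two support points. We claim that $\Gamma_L\le G_L$ for any $f,u\in L^2(Q)$.

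First suppose $(f,u)$ takes finitely many values, indexed by $I=I(Z,V)$. Let $p(Z)$ be the law of $I$ given $Z$. Then $\phi_L$ is a continuous function on a finite simplex. Fix $\eta>0$.

A finite mixture $p=\sum_l\lambda_l\nu_l$ is realized by drawing $S=l$, given $I=i$, with probability $\kappa(l\mid i)=\lambda_l\nu_l(i)/p_i$. Rows with $p_i=0$ are arbitrary. The value $\sum_l\lambda_l\phi_L(\nu_l)$ is continuous in $(p,\kappa)$. For each $z$, choose the first rational stochastic matrix, in a fixed enumeration, whose value exceeds $\bar\phi_L(p(z))-\eta$. This choice is measurable, so

$$G_L\ge E\bar\phi_L(p(Z))-\eta .$$

Similarly, from a countable dense set of the majorants in Lemma 2, choose the first $a(z)$ with $a(z)\cdot p(z)<\bar\phi_L(p(z))+\eta$. The function $\psi=a_I(Z)$ is feasible. It is integrable because it is bounded below and has bounded conditional mean. Thus

$$\Gamma_L\le E\bar\phi_L(p(Z))+\eta .$$

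This proves the claim for simple functions.

For general $(f,u)$, take simple approximations $(f',u')$. The Cauchy–Schwarz inequality gives $|\phi_L^{f,u}(\nu)-\phi_L^{f',u'}(\nu)|\le\nu(d)$, where

$$d=\epsilon(u^2+f'^2)+\epsilon^{-1}\{(f-f')^2+(u-u')^2\}+L|u-u'| .$$

Therefore $G_L$ changes by at most $Ed$. So does $\Gamma_L$, as is seen by adding $d$ to a feasible $\psi$. Choosing first $\epsilon$ and then the approximations makes $Ed$ arbitrarily small. The claim follows.

*Step 3: removing the penalty.* Every function feasible for $\Gamma_L$ satisfies (3), so $\Gamma(f)\le G_L$. Choose $S_L$ such that $W_L=E[u\mid Z,S_L]$ satisfies

$$E[f(W_L-u)]-L\,E(W_L)_-\ \ge\ G_L-1/L .$$

The first term is at most $\|f\|\|u\|$. A constant $S$ incurs no penalty, so $G_L\ge-\|f\|\|u\|$. It follows that $E(W_L)_-\to0$ as $L\to\infty$.

Take $W_L'\in\mathcal W$ from Lemma 3. The differences $W_L-W_L'$ tend to zero in $L^1$ and have $L^2$ norm at most $\|u\|$. Truncating $f$ shows that $E[f(W_L-W_L')]\to0$. Hence $\liminf_L E[f(W_L'-u)]\ge\Gamma(f)$, as required.

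*Step 4: formula (4).* If $u\ge0$, take a version that is nonnegative everywhere. Then (3) applies to every $t\in[0,1]$. It says that $\psi\ge0$ and

$$c_f(z,v,v')\le\inf_{0<t<1}\Big\{\frac{\psi(z,v)}{1-t}+\frac{\psi(z,v')}{t}\Big\}=\Big\{\sqrt{\psi(z,v)}+\sqrt{\psi(z,v')}\Big\}^2 .$$

Put $s=\sqrt\psi$, and note that the constraint in (4) with $v=v'$ forces $s\ge0$. ∎

### A.5 Proofs of the corollaries

*Corollary 1(a).* Put

$$T=W-\tfrac12(u+o_Z)=\tfrac12\{(W-o_Z)-(u-W)\}.$$

By (2), the terms $W-o_Z$ and $u-W$ are centered and orthogonal given $Z$. Thus $E[T\mid Z]=0$ and $E[T^2\mid Z]=\mathrm{var}(u\mid Z)/4$. The difference to be bounded is $\pi E[fT]$. Apply the conditional Cauchy–Schwarz inequality.

*Corollary 1(b).* Suppose $c_f(Z,V,V')\le0$ almost surely. For almost every $z$, the closed support of $(f,u)$ given $z$ then contains no discordant pair. This support carries the laws given $(z,W)$, so $\mathrm{cov}(f,u\mid Z,W)\ge0$. Hence $\theta\le\theta^{\rm sv}$, with equality at $W=u$.

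Conversely, if $\Gamma(f)=0$, there are feasible $s_n$ in (4) tending to zero in $L^2$. The constraint then forces $c_f(Z,V,V')\le0$ almost surely.

*Corollary 1(c).* We have $\theta^{\rm sv}-\theta^{\rm sep}=\pi E\,\mathrm{cov}(f,u\mid Z)$. Under the stated equality, part (a) therefore gives the interval, and both ends are attained.

For the converse, take $g(Z,V)$ with $|g|\le1$ and $E[g\mid Z]=0$. Draw $S=\pm1$ with probabilities $(1\pm g)/2$. Then $W=E[u\mid Z,S]=o_Z+S\,E[ug\mid Z]$ is in $\mathcal W$, and

$$\theta-\theta^{\rm sep}=\pi E\big\{E[fg\mid Z]\,E[ug\mid Z]\big\}.$$

Where the equality fails, both standard deviations are positive and the conditional correlation $r$ is below one. There, let $g^*$ be the conditionally standardized $f$ minus the conditionally standardized $u$. With $g^*$ in place of $g$, the product in braces equals

$$-(1-r)^2\,\mathrm{sd}(f\mid Z)\,\mathrm{sd}(u\mid Z)<0 .$$

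Truncate $g^*$ at $\pm n$, center it given $Z$, and divide by $2n$. For large $n$, the product is still negative on a set of $z$ with positive probability. Setting $g=0$ off that set gives $\theta<\theta^{\rm sep}$. ∎

*Corollary 2.* Where $\mathrm{var}(u\mid Z)=0$, we have $W=u=o_Z$. Elsewhere, centered functions of the binary $V$ are proportional, so

$$E[W\mid Z,V]-o_Z=\lambda(Z)(u-o_Z),\qquad \lambda(Z)=\frac{\mathrm{cov}(W,u\mid Z)}{\mathrm{var}(u\mid Z)}=\frac{\mathrm{var}(W\mid Z)}{\mathrm{var}(u\mid Z)}\in[0,1]. \tag{10}$$

The sign constraint follows from $W\ge0$.

The choice $W=o_Z$ gives $\lambda=0$. If $u\ge0$, then $W=u$ gives $\lambda=1$. Otherwise, Lemma 3 with $S=V$ gives a $W'$ that vanishes where $u<0$, and so attains the largest allowed $\lambda$. A coin depending on $Z$ gives all intermediate functions.

The last assertion holds because $\mathrm{cov}(V,u\mid Z)=\mathrm{var}(V\mid Z)\{u(1)-u(0)\}$ has constant sign. ∎

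### A.6 Proof of Theorem 3

We first record a continuity fact. If $S,S'$ take values in a common space and $\eta=Q(S\ne S')\to0$, then

$$\|E[u\mid Z,S]-E[u\mid Z,S']\|\to0. \tag{11}$$

By truncation it suffices to treat $|u|\le C$. Write the two conditional means as $g(Z,S)$ and $g'(Z,S')$, with $|g|,|g'|\le C$. Exchanging $S$ and $S'$ changes a squared prediction error by at most $4C^2\eta$. Hence

$$\|u-g'(Z,S)\|^2\le\|u-g'(Z,S')\|^2+4C^2\eta\le\|u-g(Z,S)\|^2+8C^2\eta .$$

By orthogonality, $\|g(Z,S)-g'(Z,S)\|^2\le8C^2\eta$. Also $\|g'(Z,S)-g'(Z,S')\|^2\le4C^2\eta$. These two bounds give (11).

*Construction.* By discretizing $W$ and using martingale convergence, we may assume $W=E[u\mid Z,S]$ with $S$ finite. Put $\kappa_j(z,v)=Q(S=j\mid z,v)$, and let $p(z,v)$ be the density in the theorem.

Partition $[0,1]$ into dyadic intervals $I_i$. Let $\kappa_{ij}(v)$ be the $Q(Z)$-average of $\kappa_j(\cdot,v)$ over $I_i$, and let $m_i(v)=\inf_{z\in I_i}p(z,v)$. Choose intervals $I_{ij}\subset I_i$ whose endpoints are all distinct and lie in $(0,1)$. Given $(z,v)$, set $H=(i,j)$ with probability

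$$(1-\epsilon)\,1(z\in I_{ij})\,\kappa_{ij}(v)\,m_i(v)/p(z,v).$$

With the remaining probability, which is at least $\epsilon$, set $H=v$.

Given $H=(i,j)$, the density of $(Z,V)$ factorizes. Given $H=v$, the variable $V$ is constant. Thus $Z\perp V\mid H$. Using the odds $E[u\mid H]\ge0$ in (9) gives an OP model with the correct observed law.

*Approximation.* Let $S'=j$ when $H=(i,j)$, and let $S'=v$ otherwise. Then $E[u\mid H]=E[u\mid Z,H]=E[u\mid Z,S']$.

As the partition is refined, the averaged kernels converge to $\kappa_j$ in $L^1(Q)$, and $m_i(v)/p(z,v)\to1$ uniformly for $z\in I_i$. Let $\epsilon\to0$, and let each $I_{ij}$ nearly fill $I_i$. Then $S'$ can be coupled with $S$, given $(Z,V)$, so that $Q(S\ne S')\to0$. Now (11) gives the required convergence.

*Completeness.* Let $t(H)\in L^2$ take the values $t_{ij}$ and $t_0(v)$. Since $H=v$ has conditional probability at least $\epsilon$, we have $t_0(V)\in L^2$. Moreover,

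$$E[t(H)\mid Z=z]=\int t_0(v)p(z,v)\,Q(dv)+\sum_{i,j}b_{ij}1(z\in I_{ij}),$$

where $b_{ij}=(1-\epsilon)\int\{t_{ij}-t_0(v)\}\kappa_{ij}(v)m_i(v)\,Q(dv)$.

Suppose this vanishes almost surely. The integral is continuous in $z$, the jump points are distinct, and $Q(Z)$ has full support. So every $b_{ij}$ is zero. Then OP-3 gives $t_0=0$, and consequently $t_{ij}=0$ for every state of positive probability. ∎

## B Appendix to Section 4 (Models with a cause on the mediator–outcome arrow)

**Proof of Theorem 4.** Put $\alpha=P(M\in\cdot\mid H)$ and $\beta=P(Y\in\cdot\mid H)$, and let $\Lambda$ be their law under $Q$. By P3-1 and P3-2, these pairs are admissible, $\int\alpha\otimes\beta\,d\Lambda=Q$, and $dP/dQ=\pi\,\alpha(q_1)\beta(q_2)$ as laws of $(M,Y,H)$. Total mass one gives $\pi E_Q[q_1(M)q_2(Y)]=1$.

Weighting complete cases for only one indicator gives

$$P(y,R_Y=1)=\pi\int\alpha(q_1)\beta(y)\,d\Lambda=\pi\sum_mq_1(m)Q(m,y), \tag{12}$$

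and the analogous identity for $P(m,R_M=1)$. These are equations (6), whose solutions are unique by P3-3.

*(a)* We have shown that every compatible law has the stated form. Conversely, given $\Lambda$, let $H=(\alpha,\beta)$ have the law $\pi\,\alpha(q_1)\beta(q_2)\Lambda$. Its mass is $\pi E_Q[q_1q_2]=1$. Given $H$, independently draw $M\sim\alpha$, $Y\sim\beta$, and indicators with response probabilities $1/\alpha(q_1)$ and $1/\beta(q_2)$.

This model satisfies P3. It reproduces the complete-case probabilities $\pi Q$, equation (12), and the analogue of (12). These determine the observed law.

*(b)* Apply Lemma 2 to the compact set of admissible products $\alpha\otimes\beta$, with $\phi=\alpha(q_1)\beta(q_2)(\alpha\otimes\beta)(f)$. This gives the formula with the constraint imposed on all admissible pairs. When $\alpha(q_1)$ and $\beta(q_2)$ are held fixed, both sides of the constraint are bilinear in $(\alpha,\beta)$. By Lemma 1, it suffices to impose it on distributions with at most two support points.

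*(c)* If $q_1,q_2\ge1$, every pair is admissible. With $(M,Y)\sim Q$, the choices

$$(\alpha,\beta)=(\delta_M,\delta_Y),\qquad(\delta_M,\,Q(Y\in\cdot\mid M)),\qquad(Q(M\in\cdot\mid Y),\,\delta_Y)$$

give Z1, Z2 and Z3 in the construction above.

For $k=2$, we have $P(M=1)=\pi E_Q[M\,\alpha(q_1)\,q_2(Y)]$. The calculation (10) applies with $(Z,V)=(Y,M)$, $u=q_1-1$ and $W=\alpha(q_1)-1$. It gives

$$P(M=1)=P^{\rm Z3}(M=1)+\pi E_Q\big[\lambda(Y)\,q_2(Y)\,\mathrm{cov}_Q\{M,q_1(M)\mid Y\}\big].$$

The covariance has constant sign and $q_2>0$. The extremes are therefore at $\lambda\equiv0$, which is Z3, and at $\lambda\equiv1$, which is attained by Z2. The argument for $Y$ is symmetric. ∎

## C Appendix to Section 5 (A model with a shadow variable at each end)

**Proof of Theorem 5.** Fix $V$. Write $H,R,Q$ for $H_V,R_V,Q_V$, and let $o=\mathrm{odds}(R=0\mid H)$.

*Step 1: the true odds is a solution.* By (9), $u^*=E_Q[o\mid V]$, which is in $L^2(Q)$. By P4-2, $Z'\perp(H,R)\mid V$. Hence $u^*$ solves the equation for $Z'$, and by P4-3 it is the only solution of that equation.

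*Step 2: every other solution is more variable.* Let $u$ solve the equation for $Z$. Under either alternative in P4-3, we have $E_Q[u\mid H]=o$, by Section A.1 or by Theorem 1. Therefore

$$E_Q[uu^*]=E_Q[uo]=E_Q\,o^2=E_Q\,u^{*2}+E_Q(o-u^*)^2 .$$

Expanding $E_Q(u-u^*)^2$ now gives

$$E_Q\,u^2-E_Q\,u^{*2}=E_Q(u-u^*)^2+2E_Q(o-u^*)^2. \tag{13}$$

All solutions have mean $\mathrm{odds}(R=0)$, so (8) follows. This identifies $u^*$.

*Step 3: any equation solved by $u^*$ belongs to a valid SV.* For $Z'$ this was shown in Step 1. If $u^*$ also solves the equation for $Z$, then (13) gives $o=u^*(V)$ almost surely, so $R\perp Z\mid V$. Thus, whenever $u^*$ solves equation $j$ of (7), the law of $(V,Z_j)$ is identified as $P(R=1)(1+u^*)\,Q$.

*Step 4: $P(V,Z_D)$ is identified.* If $u^*$ solves the equation for $Z_D$, use Step 3. Otherwise $Z'=Z_U$, and Step 3 identifies $P(V,Z_U)$. For bounded $g$, the Markov property shows that $t(V)=E[g(Z_D)\mid V]$ solves

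$$E[t(V)\mid Z_U]=E[g(Z_D)\mid Z_U],$$

whose right side is observed. The difference $d$ of two bounded solutions satisfies $E_Q[d(V)\{1+u^*(V)\}\mid Z_U]=0$. Completeness gives $d=0$. So $P(Z_D\mid V)$ is identified.

*Step 5: the joint law.* Step 4 identifies both $P(M,Z_D)$ and $P(Y,Z_D)$. For bounded $g$, the function $t(Y)=E[g(M)\mid Y]$ solves

$$E[t(Y)\mid Z_D]=E[g(M)\mid Z_D].$$

By P4-1 it is the only bounded solution. This identifies $P(M\mid Y)$, and hence $P(M,Y)$. ∎

**The rank condition.** With $k$ levels, P4-2 gives the matrix factorization

$$P(Z,Z')=P(Z,H)\,P(V\mid H)\,P(Z'\mid V).$$

If the left side has rank $k$, so does every factor. Conditioning on response rescales the levels of $H$ in $P(Z,H)$, and those of $V$ in $P(V,Z')$, by positive numbers. This gives P4-3. Both $P(V,Z)$ and $P(V,Z')$ have rank $k$, which for $V=Y$ gives the completeness in P4-1.
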